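# The Price of Mass Lift: Optimal Evaluation Exponents for Guided-Diffusion Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided diffusion accelerates black-box optimization through *mass lift*: a fine-tuned sampler places constant probability on designs that are rare under the pretrained generator. Existing acceleration guarantees assume that such a sampler has already been obtained. We determine how many objective evaluations it takes to obtain one. For objectives that are Lipschitz in the generator's noise, we find the exact minimax exponent for competing with a finite family of guided samplers. The result holds for every prior mass profile, and the exponent is the value of an explicit problem in the plane. A single rank-based algorithm attains it without knowing the profile, at a cost that is independent of dimension and nearly logarithmic in the size of the family. For Gaussian tails with standard deviation $\lambda$ times the Lipschitz constant, a target of prior mass $p$ costs $p^{-(1-\lambda)/(1+\lambda)+o(1)}$ evaluations. For the power-law profiles previously used to explain exponential acceleration, no algorithm improves on the exponent of random search in high dimension.

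## 1 Introduction

**Diffusion BO.** Guided-diffusion black-box optimization (GDBO) alternates between evaluating generated designs and fine-tuning the generator [2, 3]. Adachi, Yang, Wang and Liu [1] analyze it through the mass that the sampler assigns to near-optimal sets. Suppose the prior mass $M_0(\eta)$ of the $\eta$-optimal set satisfies reverse doubling, meaning that $M_0(\eta/2)/M_0(\eta)$ is bounded below. They show that an ideal Expected Improvement (EI) sampler then contracts the regret exponentially.

**The price of a certificate.** The ideal sampler is defined through the unknown objective, so it must be learned from evaluations. The contraction theorem of [1] starts after this learning has succeeded. It leaves open how much acceleration remains when every evaluation is counted, and how the answer depends on $M_0$.

**Our contributions.** We answer both questions for Lipschitz objectives in high dimension.

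1. We prove a lower bound for every algorithm and every mass profile, in terms of a *critical radius* $\rho$.
2. We prove a matching upper bound for arbitrary finite families of guidance policies, with no regularity assumption on the policies.
3. We compute $\rho$ in several cases. Any polynomial speed-up can occur, while reverse doubling alone guarantees none.

## 2 Setup and background

The pretrained generator is a map $\mathsf G$ applied to a standard Gaussian vector $Z\sim\mu$ on $\mathbb R^d$. The vector lists all injected noise in the order it is used. Thus the prior $p_0$ is the law of $\mathsf G(Z)$. We write $F=f\circ\mathsf G$, and an evaluation returns $F(z)$ at a chosen $z$. We write $\bar\Phi$ for the standard normal upper tail.

**Fine-tuning a diffusion sampler.** Fine-tuning shifts the mean of each Gaussian denoising step. A *policy* is therefore a Borel map $u:\mathbb R^d\to\mathbb R^d$ whose $k$th coordinate depends only on $z_1,\dots,z_{k-1}$. It generates $\mathsf G(Z+u(Z))$, at path-space KL cost $\frac12\mathbb E|u(Z)|^2$.

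The algorithm knows a finite family $\mathcal U$ of policies with $|u(z)|\le r$ for all $z$. For example, $\mathcal U$ may consist of all finite-precision weight settings of a network, with guidance switched off when the budget is spent. Then $\log_2|\mathcal U|$ is at most the number of bits in the weights.

## 3 The evaluation exponent of mass lift

### 3.1 Standing assumptions

- **(A1) Regularity.** $F$ is $1$-Lipschitz. This fixes the unit of the objective.
- **(A2) Mass profile.** For a nondecreasing $1$-Lipschitz function $g$ with $g(0)=0$,
$$\mu\{F>g(x)\}\le e^{-x^2/2}\qquad\text{for all }x\ge0.$$
- **(A3) A lifted sampler exists.** For a level $0<h\le g(r)$, some unknown $u^\star\in\mathcal U$ satisfies
$$\mathbb P\{F(Z+u^\star(Z))\ge h\}\ge 1/10 .$$

Assumption (A2) reparametrizes $M_0$. After centering $F$ at its median, one may take $g(x)$ to be its upper $\bar\Phi(x)$-quantile, which is $1$-Lipschitz by Gaussian isoperimetry [17].

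By a change of measure, (A3) implies $\mu\{F\ge h\}\ge e^{-r^2/2-O(r)}$. The random-search benchmark is therefore about $1/p$ evaluations, where $p:=e^{-r^2/2}$.

### 3.2 Matching bounds

Let $\Delta(a)$ be the least $\delta\ge0$ such that
$$\sqrt{(a-x)^2+\delta^2}\ \ge\ h-g(x)\qquad\text{for all }x\in[0,a].\tag{1}$$
The *critical radius* is
$$\rho:=\max_{0\le a\le r}\Big\{\sqrt{r^2-a^2}-\Delta(a)\Big\}.\tag{2}$$

**Theorem 3.1 (Evaluation exponent, informal).** *Let $n^\star$ be the worst-case number of evaluations needed under (A1)–(A3) to reach $h-O(\sqrt{\log r})$ with probability $2/3$. For every profile $g$ and every $h$ above this tolerance,*
$$\log n^\star=\frac{\rho^2}{2}\pm O\big(r\sqrt{\log r}+\log\log|\mathcal U|\big).$$
*The lower bound holds in dimension $O(r^4)$, for a family of constant policies with $\log|\mathcal U|=O(r^4)$. The formal statements are Theorems B.1 and C.1.*

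**Interpretation.** Split the guidance into a part of size $a$ that the learner already knows and a hidden part of size $b=\sqrt{r^2-a^2}$. The Lipschitz condition forces a cone of high values around the target $(a,b)$. Progress along the known direction can mask this cone, but only up to the height $g$ that the profile permits. The cone first becomes visible at hidden displacement $b-\Delta(a)$. Reaching that displacement by chance takes about $e^{(b-\Delta(a))^2/2}$ draws. The upper bound shows that no arrangement of decoys or nonlinear policies is harder than this planar example.

### 3.3 Problem-specific acceleration

When $\log\log|\mathcal U|=o(r^2)$, Theorem 3.1 reads $n^\star=p^{-\kappa+o(1)}$ with $\kappa=\rho^2/r^2$. Proposition A.1 gives the following values.

| Profile | Target | Exponent $\kappa$ |
|---|---|---|
| Any | $h\le g(r)$ | between $(1-h/r)^2$ and $1-(h/r)^2$ |
| Concentration only, $g(x)=x$ | $h\le r$ | $1-(h/r)^2$ |
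| Gaussian tail, $g(x)=\lambda x$ | $h=\lambda r$ | $(1-\lambda)/(1+\lambda)$ |
| Exponential tail, $g(x)=x^2/(2r)$ on $[0,r]$ | $h=r/2$ | $1/4$ |

**Three regimes.** By the first row, the speed-up is superpolynomial ($\kappa\to0$) exactly when $h/r\to1$. It vanishes from the exponent ($\kappa\to1$) exactly when $h/r\to0$. Between these extremes it is polynomial.

**Reverse doubling.** A bounded objective has $h/r\to0$. This gives a separation under the mass condition used in [1].

**Corollary 3.2 (Ideal and learned lift, informal).** *For each $\alpha_0>0$ and large budget $n$, there are Lipschitz objectives in dimension $O(\log^2 n)$ that satisfy reverse doubling at every scale and have the following regrets.*

- *The ideal EI sampler has regret $e^{-\Omega(n)}$.*
- *Random search has regret $O(n^{-1/\alpha_0})$.*
- *Every algorithm has worst-case regret at least $n^{-1/\alpha_0-o(1)}$.*

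*The formal statement is Corollary B.2.*

## 4 How algorithmic choices enter the exponent

### 4.1 Limits on sampler certificates

A draw from a trained sampler is one more evaluation. Theorem B.1 therefore shows that any sampler $\nu$ built from $n$ evaluations satisfies, on some instance,
$$\mathbb E\,\nu\{F>h-\varepsilon\}\le(n+1)\,e^{-\rho^2/2+r(\varepsilon+3)}.$$
This caps the terminal mass that can be certified in the framework of [1]. The cap holds for every acquisition function, temperature, candidate-pool size and training loss.

### 4.2 An optimal algorithm

We maintain a set $V$ of surviving policies and sample from their mixture. Along a sampled path, let $e$ be the best causal estimate of the guidance being applied. It plays the role of the known direction. We vary the strength of $e$ and hold the rest of the path fixed.

**Algorithm 1 (Elimination across guidance scales).** Start with $V=\mathcal U$. While $V\ne\varnothing$:

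1. Draw $N$ paths, each from a uniformly random policy in $V$ at a uniformly random strength.
2. Evaluate each sample. Also evaluate its versions with $e$ rescaled to norm $j=0,1,\dots,\lfloor r\rfloor$.
3. For each $j$, mark the top $K=\lfloor Nr^{-10}\rfloor$ paths.
4. Score each policy by the importance-weighted mass it assigns to the marked paths. Remove every *regular* policy whose score is below $r^{-8}$.

Return the best evaluated point.

Appendix C specifies each step. Regularity can be checked without evaluations and holds for most of $V$. The set $V$ at least halves in every round. We show that $u^\star$ is unlikely to be removed before the target is found.

**Comparison with a level-by-level count.** The mass allowed above level $g(x)$ is $e^{-x^2/2}$. The neighborhood of the target on which (A1) guarantees that level may have mass only about $e^{-(r-h+g(x))^2/2}$. Their ratio suggests the radius
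$$\rho_{\rm lev}^2:=\max_{0\le x\le r}\big\{(r-h+\min\{g(x),h\})^2-x^2\big\}.\tag{3}$$
This count can be far from the truth. Proposition A.1(v) gives profiles with $\rho^2\le(\frac14+o(1))\rho_{\rm lev}^2$.

### 4.3 Related work

**Generative optimization.** Mass lift and the certificate framework are due to [1]. Hashimoto, Yadlowsky and Duchi [5] obtain linear convergence when level sets have bounded VC dimension and disagreement coefficient. Dughmi, Haghifam and Kalayci [6] prove lower bounds for search with costly verification through a star number. The decision-estimation coefficient [7] bounds general interactive problems in terms of a model class. These works do not give an exponent in terms of the mass profile.

**Tilted sampling.** The closest result is [4], which determines the dimension-free query cost of sampling an $L$-Lipschitz tilt of a Gaussian. Its worst-case exponent is $L^2/8$, and its hard instances also hide a region of large tilted mass. The last row of our table is the search analogue, with $r=L$. Our theorem covers every profile. Computational barriers for known rewards are studied in [8]. Subset simulation [9] is the classical level-by-level approach to rare events.

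**Techniques.** Hiding a random direction is standard in oracle lower bounds [16]. The algorithm borrows from halving [10], importance-weighted policy elimination [11] and guidance scales [15]. The analysis uses the innovations theorem [12] and the classical links between information, filtering error and drift energy [13, 14]. To our knowledge, the formula (2) and the reduction of an arbitrary policy family to it are new.

## 5 Conclusion

For Lipschitz objectives in high dimension, the mass profile, the target level and the guidance budget determine the minimax exponent of learning a lifted sampler. Reverse doubling describes the progress of an ideal sampler, while the critical radius describes the cost of finding one. An end-to-end version of the exponential contraction in [1] must therefore use more structure than reverse doubling and Lipschitz continuity. Appendix D lists the limitations of our result.

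# Appendix

## A The critical radius

The function $\Delta$ is continuous, so the maximum in (2) is attained. Note that $h\le g(r)\le r$.

**Proposition A.1 (Values of the critical radius).**

- (i) $(r-h)^2\le\rho^2\le\rho_{\rm lev}^2\le r^2-h^2$.
- (ii) If $g(x)=x$, then $\rho^2=r^2-h^2$.
- (iii) If $g(x)=\lambda x$ and $h=\lambda r$ with $0<\lambda<1$, then $\rho^2=r^2(1-\lambda)/(1+\lambda)$.
- (iv) If $g(x)=x^2/(2r)$ on $[0,r]$ and $h=r/2$, then $\rho=r/2$.
- (v) There is a sequence of profiles with $\rho^2\le(\frac14+o(1))\rho_{\rm lev}^2$.

*Proof.* (i) Since $\Delta(0)=h$, we have $\rho\ge r-h\ge0$. Suppose $\rho>0$, let $a$ attain (2), and put $b=\sqrt{r^2-a^2}=\rho+\Delta(a)$. For $x=a\rho/b$, the point $(x,\rho)$ lies on the segment from the origin to $(a,b)$. Hence (1) gives
$$r-\sqrt{x^2+\rho^2}\ge(h-g(x))_+,$$
so $\rho\le\rho_{\rm lev}$. The last inequality follows from $g(x)\le x$.

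(ii) Take $a=h$, for which $\Delta(a)=0$, and use (i).

(iii) We use $(A+\lambda y)^2-y^2\le A^2/(1-\lambda^2)$. With $A=(1-\lambda)r$, this gives the upper bound through (3). With $a=\lambda r$, $A=\lambda(r-a)$ and $y=a-x$, it gives $\Delta(a)\le\lambda(1-\lambda)r/\sqrt{1-\lambda^2}$. Hence $\rho\ge(1-\lambda)r/\sqrt{1-\lambda^2}$.

(iv) The expression in (3) equals $(r/2-x^2/(2r))^2\le(r-h)^2$. Apply (i).

(v) Both radii are homogeneous, so take $r=1$. Let $w=t+t^3$, $g(x)=\min\{x,t\}+(x-w)_+$ and $h=1-t^3$, with $t\downarrow0$. Taking $x=t$ in (3) gives $\rho_{\rm lev}^2\ge2t^4$.

With $(a,b)$ as in (i), apply (1) at $x=0$ and, when $a\ge w$, at $x=w$:
$$\rho(2b-\rho)\le2t^3,\qquad \rho(2b-\rho)\le\frac{2wb^2}{1+a}.$$
If $b\ge\sqrt t$, the first inequality gives $\rho^2\le4t^5$. Otherwise $a=1-o(1)$, and the second gives $\rho=o(b)$. Multiplying the two then yields $\rho^2\le(1+o(1))t^4/2$. ∎

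**Lemma A.2 (Stability).** *Let $a\ge0$, $b\ge c\ge0$, $a^2+b^2\le r^2$ and $0\le\varepsilon\le r$. If*
$$\sqrt{(a-x)^2+(b-c)^2}\ge h-g(x)-\varepsilon\qquad\text{for all }x\in[0,a],$$
*then $c^2\le\rho^2+5r\varepsilon$.*

*Proof.* Put $a'=a+\varepsilon$ and $b'=b+\varepsilon$. For $x\le a$, replacing $(a,b)$ by $(a',b')$ increases the square root by at least $\varepsilon$. For $x\in[a,a']$, we have $b'-c\ge h-g(a)\ge h-g(x)$. Therefore $c\le b'-\Delta(a')$. Also $a'^2+b'^2\le r^2+5r\varepsilon$.

If $a'>r$, then $c^2\le b'^2\le5r\varepsilon$. Otherwise, since $y\mapsto(\sqrt y-\Delta(a'))_+^2$ is nondecreasing and $1$-Lipschitz,
$$c^2\le\big(\sqrt{r^2-a'^2}-\Delta(a')\big)_+^2+5r\varepsilon\le\rho^2+5r\varepsilon.\qquad∎$$

## B The lower bound

**Theorem B.1 (Formal lower bound).** *Let $g$ be as in (A2), $r\ge3$, $0<\varepsilon\le h\le g(r)$ and $m=\lceil r^4\rceil$. On $\mathbb R^{1+m}$ there are a family $\mathcal U$ of at most $2^m$ constant policies and objectives $F_\theta$ satisfying (A1)–(A3) with the following property. For uniformly random $\theta$, any randomized algorithm making $n$ evaluations queries a point with $F_\theta>h-\varepsilon$ with probability at most*
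$$n\exp\{-\rho^2/2+r(\varepsilon+3)\}.$$

*Proof.* **Construction.** Let $a$ attain (2) and put $b=\sqrt{r^2-a^2}$. Write $z=(x,w)\in\mathbb R\times\mathbb R^m$ and $S=\sqrt m+r+3$. For $\theta\in\{\pm m^{-1/2}\}^m$, define
$$F_0(z)=\min\{g(x_+),\,h-\varepsilon\},\qquad C_\theta(z)=h-\sqrt{(a-x)_+^2+(b-\langle\theta,w\rangle)_+^2},$$
$$F_\theta(z)=\max\big\{F_0(z),\ \min\{C_\theta(z),\,h+S-|w|\}\big\}.$$
Let $\mathcal U$ consist of the constant policies $(a,b\theta)$.

**Assumptions.** Each piece is $1$-Lipschitz, which gives (A1).

For (A3), the point $Z+(a,b\theta)$ has $C_\theta=h$ with probability $1/4$. By Gaussian concentration, it has $|w|>S$ with probability at most $e^{-9/2}$.

For (A2), Cauchy–Schwarz gives $C_\theta\le h-r+\zeta$, where $\zeta=(ax+b\langle\theta,w\rangle)/r$ is standard normal under $\mu$. For $0\le y\le r$ we have $g(y)\ge h-r+y$. Hence $F_\theta>g(y)$ requires $x>y$ or $\zeta>y$. For $y>r$ it is impossible, because $F_\theta\le h$. Thus
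$$\mu\{F_\theta>g(y)\}\le2\bar\Phi(y)\le e^{-y^2/2}.\tag{4}$$

**Hiding.** We claim that $F_\theta=F_0$ outside
$$R_\theta=\{z:\ \langle\theta,w\rangle\ge\rho-\varepsilon,\ |w|\le S+h\}.$$
If $|w|>S+h$, the last term in $F_\theta$ is negative, whereas $F_0\ge0$.

If $\langle\theta,w\rangle<\rho-\varepsilon$, then $b-\langle\theta,w\rangle>\Delta(a)+\varepsilon$. This gives $C_\theta\le h-\varepsilon$. By (1), it also gives $C_\theta\le g(x)$ for $x\in[0,a]$. Monotonicity extends this to $C_\theta\le g(x_+)$ for all $x$, which proves the claim.

Fix $z$ with $|w|\le S+h\le\sqrt m+3r$. Hoeffding's inequality and $m/(\sqrt m+3r)^2\ge1-6/r$ give
$$\mathbb P_\theta\{z\in R_\theta\}\le\exp\Big\{-\frac{m(\rho-\varepsilon)_+^2}{2(\sqrt m+3r)^2}\Big\}\le e^{-\rho^2/2+r(\varepsilon+3)}.$$

Now run the algorithm on $F_0$. Its queries are independent of $\theta$. Unless one lies in $R_\theta$, the run on $F_\theta$ with the same random seed is identical and sees no value above $h-\varepsilon$. A union bound completes the proof. ∎

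The same proof works with $a=0$ and $r-h$ in place of $\rho$. We use that version next.

**Corollary B.2 (Reverse doubling does not give acceleration).** *Fix $\alpha_0>0$ and let $n$ be large. There are $\varepsilon=n^{-1/\alpha_0}e^{-\Theta(\sqrt{\log n})}$ and $1$-Lipschitz objectives with values in $[0,1]$, in dimension $O(\log^2n)$, such that*
$$M_0(\eta):=\mu\{F\ge\max F-\eta\}\asymp(\eta+\varepsilon)^{\alpha_0}\qquad\text{for }0\le\eta\le\max F.$$
*Every algorithm with $n$ evaluations has expected simple regret at least $\varepsilon/2$ on one of them. All constants depend only on $\alpha_0$.*

*Proof.* Let $g(x)=G\{1-(2\bar\Phi(x))^{1/\alpha_0}\}$, with $G\in(0,1]$ small enough that $g$ is $1$-Lipschitz. Use the construction with
$$a=0,\qquad r=\sqrt{2\log(2n+2)}+10,\qquad h=g(r),\qquad\varepsilon=G-h.$$
Count the recommendation as one more evaluation. Its value exceeds $h-\varepsilon$ with probability at most $(n+1)e^{-r^2/2+5r}\le1/2$. Since $\max F_\theta=h$, the regret bound follows.

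For $\eta\in[0,h)$, define $y>0$ by $g(y)=h-\eta$. Then $2\bar\Phi(y)=((\eta+\varepsilon)/G)^{\alpha_0}$. Taking a left limit in (4) gives $M_0(\eta)\le2\bar\Phi(y)$. If $\eta\ge\varepsilon$, the background $F_0$ gives $M_0(\eta)\ge\bar\Phi(y)$.

If $\eta<\varepsilon$, consider the event that $x\ge0$, $\langle\theta,w\rangle\in[r,r+1]$, and the part of $w$ orthogonal to $\theta$ has norm at most $\sqrt m+2$. On this event $F_\theta=h$. Its probability is at least $\bar\Phi(r)/8\asymp\varepsilon^{\alpha_0}$. Finally, $M_0(h)=1$. ∎

For the comparison in Corollary 3.2, [1, Appendix G.3] shows that the ideal EI sampler at gap $\eta$ halves the gap with probability at least $M_0(\eta/2)/(2M_0(\eta))$. This is bounded below here, so its regret is $e^{-\Omega(n)}$. Random search has regret $\int_0^h(1-M_0(\eta))^n\,d\eta=O(n^{-1/\alpha_0})$.

## C The upper bound

Throughout, $r\ge r_0$ for a sufficiently large absolute constant $r_0$, and $\tau:=10\sqrt{\log r}$. In particular $8\tau\le r$.

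**Theorem C.1 (Formal upper bound).** *Assume (A1)–(A3). Let $T=\lfloor\log_2|\mathcal U|\rfloor+1$, $\delta\in(0,1)$ and*
$$N\ge e^{\rho^2/2+33\tau r}\log(2T/\delta).$$
*Algorithm 1 makes at most $(r+2)NT$ evaluations. With probability at least $1-\delta$, it returns a point with $F\ge h-\tau-1$. It uses only $\mathcal U$, $r$, $N$ and comparisons of observed values.*

### C.1 Standard tools

For $\beta\in L^2[0,d]$, let $[\beta]\in\mathbb R^d$ have coordinates $\int_{k-1}^k\beta$. Then $|[\beta]|\le\|\beta\|$, where $\|\cdot\|$ is the $L^2$ norm. Let $B$ be a scalar Brownian motion on $[0,d]$.

**(F1) Martingale tail.** A continuous martingale started at zero satisfies $\mathbb P\{M_d>x,\ \langle M\rangle_d\le y\}\le e^{-x^2/(2y)}$.

**(F2) Girsanov's theorem** [12]. If $\beta$ is predictable and $\|\beta\|\le x$, then for $\varphi\ge0$,
$$\mathbb E\Big[\varphi\big(B+\textstyle\int\beta\big)\,e^{-\int\beta\,dB-\|\beta\|^2/2}\Big]=\mathbb E\varphi(B).$$
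The law of $B+\int\beta$ has relative entropy at most $x^2/2$ with respect to Wiener measure [14]. The identity and (F1) give, for any event $A$,
$$\mathbb P\{B+\textstyle\int\beta\in A\}\le e^{x^2/2+\tau x}\,\mathbb P\{B\in A\}+e^{-\tau^2/2}.\tag{5}$$

**(F3) Innovations** [12, Chapter 7]. Let $\mathsf Y=B+\int\beta$ with $\beta$ bounded and predictable. Let $e_t=\mathbb E[\beta_t\mid\mathsf Y_{\le t}]$, in a predictable version. Then $I=\mathsf Y-\int e$ is a Brownian motion in the filtration of $\mathsf Y$. The law of $\mathsf Y$ has density $\exp\{\int e\,d\mathsf Y-\|e\|^2/2\}$ with respect to Wiener measure.

**(F4) The Maurey–Pisier rotation bound** [18]. For $1$-Lipschitz $F$ and independent $Z,Z'\sim\mu$,
$$\mathbb P\{F(Z)-F(Z\cos\phi+Z'\sin\phi)>x\}\le e^{-x^2/(2\phi^2)}.$$
This follows by integrating the derivative along the rotation and applying Jensen's inequality to the exponential moment.

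### C.2 One round

Condition on the past, so that $V$ is fixed.

**Sampling.** Put $\sigma=1/r$ and $\alpha=\sqrt{1-\sigma^2}$. Draw independently $U$ uniform on $V$, $\Lambda$ uniform on $[0,1]$, and Brownian motions $W,W'$ on $[0,d]$. Let $Z,Z'$ be their vectors of unit increments. Define
$$B=\alpha W+\sigma W',\qquad v_t=\alpha\,U_k(Z)\ \text{ for }t\in(k-1,k],\qquad\mathsf Y=B+\Lambda\textstyle\int v.$$
In the filtration generated by $U,\Lambda$ and the pasts of $W,W'$, the process $B$ is Brownian and $v$ is predictable, with $\|v\|\le r$. The unit increments of $\mathsf Y$ form the sample $Y=Y^\Lambda$, where
$$Y^\lambda:=\alpha(Z+\lambda U(Z))+\sigma Z'.$$

Let $p_u$ be the density of $Y$ given $U=u$ with respect to $\mu$, and let $q=|V|^{-1}\sum_{u\in V}p_u$. These densities are smooth and positive. Between integer times, the bridges of $\mathsf Y$ equal those of $B$ and are independent of $(U,\Lambda,Z,Z')$. Hence $p_u(Y)$ and $q(Y)$ are also the densities of the corresponding path laws with respect to Wiener measure.

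**Rescaling.** Apply (F3) with $\beta=\Lambda v$, and put $s=\|e\|$. Let $\hat e=e/s$ if $s>4\tau$, and $\hat e=0$ otherwise. The algorithm evaluates $Y$ and
$$X_j:=Y+[\,j\hat e-e\,],\qquad j=0,\dots,\lfloor r\rfloor.$$
These points are functions of the path $\mathsf Y$ alone.

**Scoring.** Given $N$ independent paths with samples $Y_1,\dots,Y_N$, mark for each $j$ the $K$ paths with the largest $F(X_j)$. The score of $u$ is
$$\frac1N\sum_{i\text{ marked}}\frac{p_u(Y_i)}{q(Y_i)}.$$

**Regular policies.** Define
$$\ell(\lambda)=\tfrac12\lambda^2\|v\|^2-\log q(Y^\lambda),\qquad M_1=\textstyle\int e\,dI,\qquad M_2=\int e\,dB,$$
and the events
$$E_0=\Big\{\ell(0)\le r,\ \ \textstyle\int_0^1\ell'(\lambda)^2d\lambda\le r^7\Big\},$$
$$E_1=\Big\{|M_1|,|M_2|\le\tau(1+s),\ \ \log p_U(Y)\le\tfrac12\Lambda^2\|v\|^2+2\tau r\Big\}.$$
Call $u\in V$ *regular* if $\mathbb P(E_0^c\mid U=u)\le1/50$ and $\mathbb P(E_1^c\mid U=u)\le r^{-9}$. This condition does not involve $F$. The function $\ell$ and the event $E_0$ are independent of $\Lambda$.

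**Lemma C.2 (Halving).** *Every round removes at least half of $V$.*

*Proof.* **The event $E_0$.** Let $A=\{q<e^{-r}\}$, so that $\mathbb P\{Y\in A\}\le e^{-r}$. For $\lambda\le r^{-2}$, (F2) and Pinsker's inequality place the law of $Y^\lambda$ within total variation $1/(2r)$ of $\mu$. Since $Y^0\sim\mu$,
$$\mathbb P\{\ell(0)>r\}=\mu(A)\le\frac1{2r}+r^2e^{-r}\le\frac1r.$$

Let $q_0$ be the density of $Z+\Lambda U(Z)$ with respect to $\mu$. Then $q(y)=\int q_0(\alpha y+\sigma z)\,\mu(dz)$. It follows that $\nabla\log q(y)$ is $\alpha/\sigma$ times the mean of the probability measure
$$\mu_y(dz)=\frac{q_0(\alpha y+\sigma z)}{q(y)}\,\mu(dz).$$
The squared norm of that mean is at most $2\,\mathrm{KL}(\mu_y\|\mu)$. Moreover,
$$\mathbb E\,\mathrm{KL}(\mu_Y\|\mu)=\mathrm{KL}(q_0\mu\|\mu)-\mathrm{KL}(q\mu\|\mu)\le r^2/2.$$
Hence $\mathbb E|\nabla\log q(Y)|^2\le r^4$. Since $|\ell'(\lambda)|\le r^2+r|\nabla\log q(Y^\lambda)|$ and $\Lambda$ is uniform, $\mathbb E\int_0^1\ell'^2\le4r^6$. Markov's inequality now gives $\mathbb P(E_0^c)\le5/r$.

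**The event $E_1$.** Jensen's inequality gives $\mathbb Es^2\le r^2$, so $\mathbb P\{s>r^7\}\le r^{-12}$. Both $M_1$ and $M_2$ have quadratic variation $s^2$. Apply (F1) on each dyadic range of $1+s$ up to $1+r^7$. The two martingale bounds then fail with probability at most $r^{-12}+O(e^{-\tau^2/8}\log r)$.

Conditionally on $U$, apply (F2) with $\varphi=p_U$:
$$\mathbb E\big[p_U(Y)\,e^{-\Lambda\int v\,dB-\Lambda^2\|v\|^2/2}\big]=1.$$
By Markov's inequality and (F1), the bound on $\log p_U(Y)$ fails with probability at most $e^{-\tau r}+e^{-\tau^2/2}$. Altogether $\mathbb P(E_1^c)\le r^{-10}$.

**Counting.** By Markov's inequality, the fraction of policies that are not regular is at most $251/r$. The average score over $V$ equals the fraction of marked paths, which is at most $2r^{-9}$. So the fraction of policies with score at least $r^{-8}$ is at most $2/r$. The surviving fraction is at most $253/r\le1/2$. ∎

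### C.3 Detecting the lifted sampler

Call a path *good* if $F(Y)\ge h-\tau-1$. Call it *surprising* if $F(X_j)>g(j)+\tau+1$ for some $j$. These notions are used only in the analysis.

**Lemma C.3 (Surprises are rare under the mixture).** $\mathbb P\{\mathsf Y\text{ is surprising}\}\le r^{-11}$.

*Proof.* Fix $j$ and a constant $k\ge0$. Add to $I$ the drift $ke$, stopped when its $L^2$ norm reaches $j$. By (5) and (A2), the resulting increment vector has $F>g(j+\tau)$ with probability at most $2e^{-\tau^2/2}=2r^{-50}$. Also $g(j+\tau)\le g(j)+\tau$.

If $\hat e=0$, then $X_j$ is this vector with $k=0$. Otherwise take $k=j/s'$, where $s'=\lceil rs\rceil/r$. Then $\|ke\|\le j$, so stopping has no effect, and $\|ke-j\hat e\|\le1$. Thus $X_j$ is within distance $1$ of the vector for this $k$.

On $\{s\le r^7\}$, only $O(r^9)$ deterministic pairs $(j,k)$ can occur. By (A1) and a union bound, the probability of a surprise is at most $r^{-12}+O(r^{-41})$. ∎

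Put
$$H=\rho^2/2+30\tau r,\qquad M=e^{H+1+2\tau r}.$$

**Lemma C.4 (Reduction to the plane).** *Suppose $E_1$ holds, $F(Y^1)\ge h-\tau$, and $\ell(\Lambda)\ge H$. Then the path is surprising.*

*Proof.* Expanding $\int e\,d\mathsf Y$ through $I$ and through $B$ gives
$$\log q(Y)=M_1+s^2/2,\qquad\langle e,\Lambda v\rangle=s^2+M_1-M_2.\tag{6}$$
Define
$$a=\langle v,\hat e\rangle,\qquad v_\perp=v-a\hat e,\qquad b=\|v_\perp\|,\qquad c=\Lambda b.$$
Then $a^2+b^2\le r^2$ and $0\le c\le b$. We claim that
$$a\ge0,\qquad|\Lambda a-s|\le4\tau.\tag{7}$$
If $s\le4\tau$, then $a=0$ and the claim is immediate. If $s>4\tau$, then (6) and $E_1$ give $|\Lambda a-s|\le2\tau(1+s)/s\le4\tau$, which also forces $a>0$.

By (6) and (7),
$$\ell(\Lambda)=\tfrac12c^2+\tfrac12(\Lambda^2a^2-s^2)-M_1\le\tfrac12c^2+9\tau r.$$
Thus $c^2\ge\rho^2+42\tau r$. By Lemma A.2 with $\varepsilon=8\tau$, some $x\in[0,a]$ satisfies
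$$\sqrt{(a-x)^2+(b-c)^2}<h-g(x)-8\tau.\tag{8}$$

Let $j=\lfloor x\rfloor$. We have $X_j-Y^1=[\Lambda v-e+j\hat e-v]$. If $\hat e\ne0$, the function in brackets equals
$$(\Lambda a-s+j-a)\,\hat e-(1-\Lambda)\,v_\perp.$$
If $\hat e=0$, its norm is at most $b-c+s$. In both cases (7) gives
$$|X_j-Y^1|\le\sqrt{(a-x)^2+(b-c)^2}+4\tau+1.$$
By (A1) and (8), $F(X_j)>g(x)+3\tau-1\ge g(j)+\tau+1$. ∎

**Lemma C.5 (The lifted sampler is visible).** *If $u^\star\in V$ is regular, then*
$$\mathbb E\Big[\min\Big\{M,\frac{p_{u^\star}(Y)}{q(Y)}\Big\}\,\mathbf 1\{\mathsf Y\text{ is good or surprising}\}\Big]\ge4r^{-8}.$$

*Proof.* Condition on $U=u^\star$. Apply (F4) with $\phi=\arcsin\sigma\le2/r$, and then apply (5) to $W$ conditionally on $Z'$. This gives
$$\mathbb P\{F(Z+u^\star(Z))-F(Y^1)>\tau\}\le e^{r^2/2+\tau r-\tau^2r^2/8}+e^{-\tau^2/2}\le\frac1{100}.$$
By (A3) and regularity, the event $E_2=E_0\cap\{F(Y^1)\ge h-\tau\}$ has probability at least $1/20$. Consider
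$$J=\big\{\lambda\in[0,1]:\ \ell(\lambda)\le H+1,\ \text{ and }\ \ell(\lambda)\ge H\text{ or }\lambda\ge1-1/r\big\}.$$

On $E_2$, the set $J$ has length at least $r^{-7}$. Indeed, if $\ell\le H+1$ throughout, then $J\supseteq[1-1/r,1]$. Otherwise, since $\ell(0)\le r\le H$, there is an interval on which $\ell$ goes from $H$ to $H+1$ while staying between these values. By Cauchy–Schwarz and $E_0$, its length is at least $r^{-7}$.

Both $E_2$ and $J$ are independent of $\Lambda$. Therefore
$$\mathbb P\big(E_2\cap E_1\cap\{\Lambda\in J\}\mid U=u^\star\big)\ge r^{-7}/20-r^{-9}\ge4r^{-8}.$$
On this event, $\log(p_{u^\star}/q)(Y)\le\ell(\Lambda)+2\tau r\le\log M$. If $\ell(\Lambda)\ge H$, the path is surprising by Lemma C.4. If $\Lambda\ge1-1/r$, then $|Y-Y^1|\le1$ and the path is good. Changing measure from the conditional path law to the mixture proves the claim. ∎

### C.4 Proof of Theorem C.1

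By Lemma C.2, $V$ is empty after at most $T$ rounds. This gives the evaluation count and shows that $u^\star$ is removed in some round. It therefore suffices to bound by $\delta/T$, in each round, the conditional probability that $u^\star$ is removed and no good path is drawn.

A policy that is not regular is not removed, so assume that $u^\star\in V$ is regular. By Lemma C.5, good paths or surprising paths contribute at least $2r^{-8}$ to the expectation there.

**Case 1: good paths contribute.** Each draw is good with probability at least $2r^{-8}/M$. The round contains no good path with probability at most $e^{-2Nr^{-8}/M}$.

**Case 2: surprising paths contribute.** By Lemma C.3 and Chernoff's bound, at most $K$ paths are surprising, except with probability $e^{-Nr^{-10}}$. When this holds, every surprising path is marked. This is because a path that is surprising at scale $j$ can be tied or outranked at that scale only by other surprising paths.

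The score of $u^\star$ is then at least an average of $N$ independent variables in $[0,M]$ with mean at least $2r^{-8}$. By Chernoff's bound, that average falls below $r^{-8}$ with probability at most $e^{-Nr^{-8}/(4M)}$.

In both cases the failure probability is at most $2e^{-Nr^{-10}/M}$. Since $Mr^{10}\le e^{\rho^2/2+33\tau r}$, this is at most $\delta/T$. ∎

## D Limitations

**Representability.** The upper bound assumes that the family contains a lifted sampler, and it matches the lower bound when $\log\log|\mathcal U|=o(r^2)$. We do not know whether the same exponent is attainable when (A3) is replaced by a lower bound on $\mu\{F\ge h\}$ alone.

**Computation.** We count noiseless objective evaluations. Algorithm 1 maintains a mixture over the whole family and is not computationally efficient. Its constants are not optimized.

**Scope.** We use continuous Gaussian noise, whereas [1] assumes a finite design space, and the upper bound does not cover discrete diffusion. The lower bounds are minimax statements whose instances depend on the target rarity or the budget. They do not exclude exponential convergence on a fixed low-dimensional problem.
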